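# Learning Randomly Perturbed Causal Networks without Smoothness: Sample Size and the Information Shared by Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric methods for learning a causal graph ordinarily require mechanisms that are additive, or smooth enough to be estimated. We show that when the mechanisms are random the graph can be learned without estimating them, at a cost governed by the information $I$ that they share. We assume that there are no hidden variables, that an overlap condition holds with constant $b$, and that the law of each node's regression function is known up to a factor $e^{\ell}$. In place of faithfulness, we assume that each main effect and two-parent interaction contains on the order of $d\log p$ random coefficients of spread $\sigma$, where $p$ is the number of nodes and $d$ bounds the number of parents. The mechanisms are otherwise arbitrary measurable functions. Then $O\{(I+\ell+d\log p)/(\sigma^2b^8)\}$ observations recover the Markov equivalence class with any fixed probability, taken over mechanisms and data. Linear growth in $I$ and in $\ell$ is necessary. For independent mechanisms, a bound on second moments can replace knowledge of the laws: kernel ridge regression with one fixed kernel then gives a polynomial sample size for Matérn covariances of every smoothness. We also show that strong faithfulness cannot replace the random coefficients.

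**Keywords:** additive conditional independence, curse of dimensionality, directed acyclic graph, independent causal mechanisms, smoothed analysis, strong faithfulness

## 1. Introduction

Let $\mathsf G$ be a directed acyclic graph (DAG) on $\mathsf V=\{1,\dots,p\}$, and let $\mathrm{pa}(j)$ be the set of parents of node $j$. A random vector $X=(X^1,\dots,X^p)$ is Markov with respect to $\mathsf G$ if its density factorizes as

$$f(x)=\prod_{j=1}^p f_j(x^j\mid x^{\mathrm{pa}(j)}).\tag{1}$$

The factors $f_j$ are the causal *mechanisms*. The usual target of estimation is the Markov equivalence class of $\mathsf G$, which is determined by the skeleton and the v-structures (Verma and Pearl, 1990). The PC-algorithm and its relatives find it by testing conditional independence (Spirtes, Glymour, and Scheines, 2000).

These tests are the main obstacle in nonparametric models. Without restrictions, no valid test has nontrivial power when the conditioning variables are continuous (Shah and Peters, 2020). Under smoothness, the attainable rates depend on the dimension (Neykov, Balakrishnan, and Wasserman, 2021).

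Lee, Liu, Li, and Zhao (2020) avoided this curse of dimensionality by using additive conditional independence (ACI; Li, Chun, and Zhao, 2014), which adjusts only for additive functions of the conditioning variables. Their estimator performed well in experiments. They left open why ACI should approximate conditional independence outside Gaussian copula models, and their uniform consistency theorem assumes both strong additive faithfulness and uniform convergence of the estimated operators. Their work raises a general question: when is it harmless to leave a large part of every mechanism unestimated?

### 1.1. Our proposal and contributions

Our answer starts from the form of the error made by ACI. It is an inner product between the parts omitted from two regressions. If these parts come from independently generated mechanisms, the inner product is small whenever one of them is spread over many directions. A component that is hard to estimate therefore causes little bias. We turn this observation into a method for general nonadditive networks.

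To examine a triple $(i,j,\mathsf S)$, we predict a function of $X^j$ from $X^{\mathsf S}$ using only observations in which $X^i$ falls in a fixed reference cell. We then check the residuals outside that cell. The predictor need not be consistent.

Our guarantees concern fully observed networks with overlap (Assumption 1) and with finitely many random coarse effects (Assumption 2). Probabilities refer to the mechanisms as well as the data.

- Theorem 7 recovers the equivalence class when the marginal laws of the regression functions are known up to a factor $e^\ell$. With about $d\log p$ random coefficients per effect, the sample size is of order $(I+\ell+d\log p)/(\sigma^2b^8)$. The mechanisms may be discontinuous, have interactions of every order, and have infinite entropy.
- Theorem 8 and Corollary 9 treat independent mechanisms when only a bound on second moments is known. They use kernel ridge regression and need a sample size polynomial in $p$, $d$, $1/\sigma$, $1/b$ and that bound.
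- Theorem 10 shows that linear growth in $I$ and $\ell$ is unavoidable, already for three nodes.
- Proposition 11 shows that independence, known laws and strong additive faithfulness together give no uniform sample size bound.

The last result identifies the main difficulty. Independence controls the bias when $\mathsf S=\mathrm{pa}(j)$. A search over graphs must also reject wrong sets, which may contain descendants of $j$, and for those the predictor is neither consistent nor unbiased. The reference cell resolves this. It makes the predictor independent of a block of coefficients on which the residuals depend linearly, so no error of the predictor can cancel their effect.

### 1.2. Related work

Existing guarantees for nonparametric DAGs rest on accurate estimation of some feature of the mechanisms: additive regressions in Bühlmann, Peters, and Ernest (2014), residual variances in Gao, Ding, and Aragam (2020), and local scores in Kang et al. (2026). Model-X tests (Candès et al., 2018) instead take one conditional distribution as known. We require information only about the law from which a mechanism was drawn. To our knowledge, no earlier result gives a finite-sample guarantee for the equivalence class while allowing nonadditive mechanisms that cannot be estimated at that sample size.

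Independence of mechanisms is a standard assumption in Bayesian network priors (Spiegelhalter and Lauritzen, 1990) and a basic postulate of causal inference (Janzing and Schölkopf, 2010). Its Bayesian consequences are studied by Dhir, Power, and van der Wilk (2024) and Geiger and Kern (2025). Random parameters also underlie the usual defense of faithfulness (Meek, 1995; Boeken, Forré, and Mooij, 2024), whose quantitative limits were shown by Uhler et al. (2013). Our use of a small perturbation follows smoothed analysis (Spielman and Teng, 2004).

The closest ideas concern estimation of a mean under missingness (Robins and Ritov, 1997). Ritov et al. (2014) showed that a uniformly root-$n$ consistent estimator forces the Bayes estimator to be root-$n$ consistent with prior probability one. They also observed that independent priors make the bias from rough nuisance functions average out. Lemma 6 is a finite-sample form of that reasoning, combined with a change of measure as in Russo and Zou (2016). Proposition 2 is an instance of the orthogonality principle of Linero (2021), who stresses that prior independence is a substantive assumption.

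The comparison of ridge weights with inverse probability weights is familiar from kernel balancing (Kallus, 2020). Checking a predictor across subpopulations recalls invariant prediction (Peters, Bühlmann, and Meinshausen, 2016) and Kim et al. (2022). Our lower bounds hide information in the fine digits of a variable, as do Shah and Peters (2020). The new ingredient that takes these ideas from a single mean to an unknown graph is Lemma 5.

### 1.3. Organization of the paper

Section 2 describes the model and its relation to ACI. Section 3 gives the estimator, and Section 4 its guarantees. Section 5 contains the lower bounds, and Section 6 some remarks. Proofs are in the Appendix.

## 2. Directed acyclic graphs with random mechanisms

We first define the information shared by mechanisms, and then state the condition that replaces faithfulness.

### 2.1. Shared information and overlap

Each $X^j$ takes values in $[0,1]$, and densities are with respect to Lebesgue measure. Only Corollary 9 uses the geometry of the interval, so the other results extend by a measure isomorphism to vector-valued nodes. Every node has at most $d$ parents, where $d$ is known and $1\le d\le p-1$. For the analysis we label the nodes in a topological order, which the estimator does not use.

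The mechanisms $f_1,\dots,f_p$ are jointly measurable random functions. Given all the randomness that generates them, $X_1,\dots,X_{2n}$ are independent with density (1). We write $P$ and $E$ for probability and expectation over mechanisms and data. We write $P_f$ and $E_f$ for those over a fresh $X$, with the mechanisms and any fitted predictor held fixed. Let $f_{<j}=(f_1,\dots,f_{j-1})$.

**Definition 1** *The information shared by the mechanisms is*

$$I=\mathrm{KL}\Big\{\mathrm{Law}(f_1,\dots,f_p)\ \Big\|\ \bigotimes_{j}\mathrm{Law}(f_j)\Big\}.$$

By the chain rule, $I=\sum_j I_j$, where $I_j$ is the mutual information between $f_j$ and $f_{<j}$. Independent mechanisms have $I=0$, however complex each one is.

**Assumption 1** *There is $b\in(0,1]$ such that, almost surely, $b\le f_j\le 1/b$ for every $j$, and $f(x)\ge bf(x')$ whenever $x$ and $x'$ differ in one coordinate.*

This prevents a variable from being nearly determined by the others. The constant $b$ can be exponentially small in the number of children on which a node acts strongly.

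### 2.2. Additive conditional independence under independent mechanisms

Call $(i,j,\mathsf S)$ a *Markov triple* if $\mathsf S=\mathrm{pa}(j)$, $i<j$ and $i\notin \mathsf S$. Let $\Pi$ be the projection in $L_2(P_f)$ onto the closure of the additive functions of $X^{\mathsf S}$, constants included. ACI requires that

$$c(g,g')=E_f\big[\{g(X^i)-\Pi g(X^i)\}\{g'(X^j)-\Pi g'(X^j)\}\big]$$

vanish for all $g,g'$.

**Proposition 2** *Suppose $I=0$, $(i,j,\mathsf S)$ is a Markov triple, and $g,g'$ are bounded. Write $E_f\{g'(X^j)\mid X^{\mathsf S}=x\}$ as an additive function plus a uniformly bounded remainder $\rho(x)$ determined by $f_j$. Let $\lambda$ be the largest eigenvalue of the kernel $E\{\rho(x)\rho(x')\}$ on $L_2$ of the law of $X^{\mathsf S}$. Then*

$$E\{c(g,g')^2\mid f_{<j}\}\le\lambda\,\mathrm{var}_f\,g(X^i).$$

For example, if $\rho$ is a normalized sum of $N$ orthonormal functions with independent random signs, then $\rho$ has norm one but $\lambda=1/N$. So ACI can be accurate for strongly nonadditive mechanisms. It can fail when interactions concentrate in a few directions, but those directions can be estimated. The method below covers both cases without having to distinguish them.

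### 2.3. Random coarse effects

Fix an integer $k\ge1$ and a number $q\in(0,1/2]$. The *reference cell* is $C=[0,1/2)$. Divide $[1/2,1]$ into $k$ equal intervals. Let $\phi_a$ equal $1$ on the left half of the $a$th interval, $-1$ on its right half, and $0$ elsewhere. With $D=[0,q)$, define

$$\chi=1_C-1_{C^c},\qquad \psi=1_D-\frac{q}{1-q}\,1_{D^c},\qquad Y^j=1_D(X^j).$$

The functions $\phi_a,\chi,\psi$ integrate to zero and are bounded by one.

**Assumption 2** *There are random functions $f_j^0$ of $(x^j,x^{\mathrm{pa}(j)})$ and random vectors $\alpha^{ij},\beta^{ij},\gamma^{ilj}\in\mathbb R^k$ such that*

$$f_j=f_j^0+\sum_{i\in\mathrm{pa}(j)}\sum_{a=1}^k\Big\{\alpha_a^{ij}\phi_a(x^i)\psi(x^j)+\beta_a^{ij}\psi(x^i)\phi_a(x^j)+\sum_{l\in\mathrm{pa}(j)\setminus\{i\}}\gamma_a^{ilj}\phi_a(x^i)\psi(x^l)\chi(x^j)\Big\}.\tag{2}$$

*For some $\sigma\in(0,1]$, each of these vectors has a conditional density bounded by $\sigma^{-k}$, given $f_1^0,\dots,f_p^0$ and all the other vectors.*

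The assumption concerns finitely many contrasts of binned main effects and two-parent interactions. It holds if arbitrary mechanisms $f_j^0$ are perturbed by independent coefficients, uniform on $[-\sigma/2,\sigma/2]$. The perturbation may be much smaller than the confounding produced by the $f_j^0$.

At most $d(d+1)$ perturbation terms in (2) are nonzero at any point. Two examples with uniform coefficients follow.

- If every node has at most $\Delta$ children and $|f_j^0-1|\le1/4$, both assumptions hold with $\sigma=1/\{2d(d+1)\}$ and $b=3^{-\Delta-1}$.
- If every node has at most $d$ children and $|f_j^0-1|\le1/\{4(d+1)\}$, they hold with $\sigma=1/\{2d(d+1)^2\}$ and $b=1/4$.

## 3. Estimation of the equivalence class

We consider all triples $(i,j,\mathsf S)$ with $i\ne j$, $\mathsf S\subseteq\mathsf V\setminus\{i,j\}$ and $|\mathsf S|\le d$. There are at most $M=p^{d+2}$ of them.

### 3.1. The transfer statistic

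For a given triple, put $R_t=1_C(X_t^i)$. The *retained observations* are those with $t\le n$ and $R_t=1$. Let $h(x^{\mathsf S})$ be a bounded predictor of $Y^j$ computed from the retained observations alone. Two choices are given in Section 4. Let $\mathcal U$ consist of the constant $1$ and the functions $\chi(x^c)$, $c\in\mathsf S$.

**Definition 3** *The transfer statistic is*

$$\hat T(i,j,\mathsf S)=\max_{u\in\mathcal U}\sum_{a=1}^k\Big|\frac1n\sum_{t=n+1}^{2n}\phi_a(X_t^i)\,u(X_t^{\mathsf S})\,\{Y_t^j-h(X_t^{\mathsf S})\}\Big|.$$

*Its population version $T(i,j,\mathsf S)$ has $E_f$ in place of the average.*

### 3.2. Estimation of the skeleton and v-structures

For an error probability $\delta\in(0,1)$, set

$$\tau=\frac{\sigma qb^3}{44}\Big(\frac{\delta}{3M}\Big)^{1/k}.\tag{3}$$

The estimator has three steps.

1. Compute $\hat T$ for every triple. A triple *passes* if $\hat T\le\tau$.
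2. Join $i$ and $j$ unless some triple $(i,j,\mathsf S)$ or $(j,i,\mathsf S)$ passes.
3. For each path $i-c-j$ with $i$ and $j$ not joined, declare $i\to c\leftarrow j$ unless some passing triple $(i,j,\mathsf S)$ or $(j,i,\mathsf S)$ has $c\in\mathsf S$.

Call a triple *active* if $i$ and $j$ are adjacent in $\mathsf G$, or if $\mathsf S$ contains a common child of $i$ and $j$.

**Proposition 4** *If every Markov triple passes and no active triple passes, the estimator returns the skeleton and v-structures of $\mathsf G$.*

The decisions on all other triples are irrelevant, including those on other true conditional independences.

## 4. Consistency and sample size

We first treat active triples for a general predictor, and then Markov triples for each of two predictors.

### 4.1. Rejection of active triples

**Lemma 5** *Suppose Assumptions 1 and 2 hold and $(i,j,\mathsf S)$ is active. Let $H$ be the event that either $0\le h\le1$ or $E_fh^2\le b^{12}/16$. Then, for every $\tau>0$,*

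$$P\big[\{T(i,j,\mathsf S)\le2\tau\}\cap H\big]\le\Big(\frac{44\tau}{\sigma qb^3}\Big)^k.$$

No accuracy of $h$ is required, and $\mathsf S$ may contain descendants of $i$ and $j$.

### 4.2. Estimation with the posterior mean

For every $(j,\mathsf S)$, choose a working prior $\pi_{j,\mathsf S}$ on measurable functions $\mu:[0,1]^{\mathsf S}\to[0,1]$. Let $h$ be the posterior mean of $\mu$ given the retained observations, under the likelihood $Y_t^j\sim\mathrm{Bernoulli}\{\mu(X_t^{\mathsf S})\}$. Put $h=0$ if the posterior is undefined.

The true regression function is $\mu_j(x)=\int_Df_j(y\mid x)\,dy$. Only the priors at the true parent sets are restricted.

**Assumption 3** *There is $\ell\ge0$ such that, for every $j$, all $x_1,\dots,x_{2n}\in[0,1]^{\mathrm{pa}(j)}$ and all $y\in\{0,1\}^{2n}$,*

$$E\prod_t\mu_j(x_t)^{y_t}\{1-\mu_j(x_t)\}^{1-y_t}\le e^{\ell}\int\prod_t\mu(x_t)^{y_t}\{1-\mu(x_t)\}^{1-y_t}\,\pi_{j,\mathrm{pa}(j)}(d\mu).$$

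A correct prior gives $\ell=0$, whatever its complexity. A countable mixture that gives the correct law weight $w$ has $\ell\le\log(1/w)$. Thus $\ell$ is the cost of describing the law of a mechanism, which can be small even when the mechanism has no finite description.

**Lemma 6** *Suppose Assumptions 1 and 3 hold, and $z=nb^2\tau^2/20\ge1$. With the posterior mean as predictor, the probability that some Markov triple does not pass is at most $I/z+M2^ke^{\ell-z}$.*

Our main result follows from the two lemmas.

**Theorem 7** *Suppose Assumptions 1, 2 and 3 hold. Use the posterior mean and the threshold (3). If*

$$nb^2\tau^2\ge20\,\{3I/\delta+\ell+k+\log(6M/\delta)\},\tag{4}$$

*then the estimator returns the Markov equivalence class of $\mathsf G$ with probability at least $1-\delta$. In particular, if $q=1/2$ and $k=\lceil\log(3M/\delta)\rceil$, it suffices that*

$$n\ \ge\ c\ \frac{I/\delta+\ell+d\log p+\log(1/\delta)}{\sigma^2b^8},$$

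*where $c$ is an absolute constant.*

The dependence on the signal size $\sigma$ is that of a parametric problem. Smaller $k$ is allowed at the price of a factor $(3M/\delta)^{2/k}$. This gain from having several nonlinear features per edge parallels the numerical finding of Lee et al. (2020, Section 7.2) that nonlinear terms make near-unfaithfulness rarer.

### 4.3. Estimation with ridge regression

A posterior mean may be hard to compute, and a full prior hard to specify. For independent mechanisms, second moments suffice.

For every $(j,\mathsf S)$, choose a measurable kernel $K_{j,\mathsf S}$ with $K_{j,\mathsf S}(x,x)\le1$ and a separable reproducing kernel Hilbert space. Let $h$ minimize

$$\sum_{t\le n}R_t\{Y_t^j-h(X_t^{\mathsf S})\}^2+\Lambda\|h\|^2$$

over that space, where $\Lambda=20\log(9Mn/\delta)$.

**Assumption 4** *The mechanisms are independent, and there is $A\ge1$ such that $AK_{j,\mathrm{pa}(j)}(x,x')-E\{\mu_j(x)\mu_j(x')\}$ is a positive semidefinite kernel for every $j$.*

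This does not require $\mu_j$ to belong to the Hilbert space, or to be continuous.

**Theorem 8** *Suppose Assumptions 1, 2 and 4 hold, with $q\le b^{14}/128$. Use the ridge predictor and the threshold (3). If*

$$nb^2\tau^2\ge30\,p^2d\,(A\Lambda+k)/\delta,\tag{5}$$

*then the estimator returns the Markov equivalence class of $\mathsf G$ with probability at least $1-\delta$.*

With $k=\lceil\log(3M/\delta)\rceil$ and $q=b^{14}/128$, the required $n$ is of order $Ap^2d^2/(\delta\sigma^2b^{36})$ up to logarithmic factors. We have not optimized the powers of $b$.

One kernel serves a wide class of laws. Define

$$K_*(x,x')=\int_{-\infty}^{\infty}\frac{\exp(-e^v\|x-x'\|^2)}{\pi(1+v^2)}\,dv.$$

Let $e_1,\dots,e_J$ be the functions of $x^{\mathsf S}$ obtained by integrating over $x^j\in D$ the products that multiply the coefficients in (2), with $\mathsf S$ in place of $\mathrm{pa}(j)$. Take

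$$K_{j,\mathsf S}(x,x')=\frac13\Big\{1+K_*(x,x')+\frac1J\sum_{m=1}^Je_m(x)e_m(x')\Big\},\tag{6}$$

and $K_{j,\emptyset}=1$.

**Corollary 9** *Suppose Assumptions 1 and 2 hold with $q\le b^{14}/128$, the mechanisms are independent, and the coefficients in (2) are bounded by one. Suppose each $\mu_j^0=\int_Df_j^0\,dx^j$ satisfies*

$$E\{\mu_j^0(x)\mu_j^0(x')\}=c_j+\int_{(0,\infty)}e^{-s\|x-x'\|^2}F_j(ds),\qquad\int(1+\log^2s)\,F_j(ds)\le B,$$

*for some $c_j\in[0,1]$ and positive measure $F_j$. Then Theorem 8 applies to the kernel (6) with $A=96dB+24k^2d^4$.*

The estimator uses neither $F_j$ nor $B$. Every Matérn covariance is covered, since its mixing law is inverse gamma. So are discontinuous fields with exponential covariance. Smoothness affects the constant $B$, but not the exponents of $d$ or $1/\sigma$.

## 5. Lower bounds

We now examine the roles of $I$, $\ell$ and Assumption 2.

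### 5.1. Necessity of the information term

**Theorem 10** *Let $p=3$, $d=2$, $q=1/2$ and $b=1/9$. For every $k$ there is $\sigma_0>0$ such that the following holds for all $\sigma\le\sigma_0$ and all integers $r\ge4$.*

*(a) There are two random networks with different skeletons that satisfy Assumptions 1–3 for common working priors, with $\ell=\log2$ and $I\le2kr\log2$. Every estimator based on at most $r-3$ observations errs with probability at least $3/8$ on one of them.*

*(b) The same error bound holds over a finite family of random networks that satisfy Assumptions 1–3 for common working priors, with $I=0$ and $\ell=(2kr+1)\log2$.*

With these parameters fixed and $\delta=1/4$, Theorems 7 and 10 show that the worst-case sample size is of exact order $I+\ell$ as this sum grows.

In part (a), two mechanisms use the same random key. Giving them independent keys leaves the law of each mechanism unchanged and makes $I=0$. Theorem 7 then gives a sample size that does not depend on $r$, although the keyed part of each mechanism remains unpredictable from far fewer than $r$ observations. The difficulty in this example is therefore due entirely to the sharing.

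### 5.2. Comparison with strong additive faithfulness

One might hope to replace Assumption 2 by a lower bound on the true conditional dependences. This is impossible.

**Proposition 11** *For every $r\ge4$ there are two random networks on three nodes, with different skeletons and independent mechanisms, that satisfy Assumption 1 with $b=1/33$. In both, almost surely,*

$$\big|E_f\,\mathrm{cov}_f\{\chi(X^i),\chi(X^j)\mid X^{\mathsf S}\}\big|\ge1/16$$

*whenever $\mathsf S$ does not d-separate $i$ and $j$. Even if both laws are known, every estimator based on at most $r-3$ observations errs with probability at least $7/16$ on one of them.*

With three nodes, additive and unrestricted regressions on $X^{\mathsf S}$ coincide. Both networks are therefore strongly additively faithful, in the $L_2$ form of that condition. When mechanisms cannot be estimated, a large conditional dependence may still be undetectable.

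## 6. Concluding remarks

Additive methods avoid the curse of dimensionality by leaving interactions unestimated. We have shown that, under overlap and random coarse effects, arbitrarily complex parts of the mechanisms can be left unestimated while the equivalence class is still recovered. The price is the information that the mechanisms share, together with our ignorance of their laws.

The guarantees are averages over the law of the mechanisms. They do not hold for every fixed network, and Theorem 10 shows that they cannot. The search examines up to $p^{d+2}$ triples, so its running time is exponential in $d$. We do not treat hidden variables. We also do not know whether the two-parent terms in (2), which are used only to identify v-structures, can be removed.

## Appendix: Proofs

We use two consequences of Assumption 1 throughout. For $i\notin\mathsf S$, integrating out the other variables shows that any two values of the conditional density of $X^i$ given $X^{\mathsf S}$ have ratio at least $b$. Hence, for every Borel set $W\subseteq[0,1]$ of measure $|W|$,

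$$P_f(X^i\in C\mid X^{\mathsf S})\ge\frac b2,\qquad\frac{P_f(X^i\in W\mid X^{\mathsf S})}{P_f(X^i\in C\mid X^{\mathsf S})}\le\frac{2|W|}{b}.\tag{7}$$

In the same way, for distinct $i,j\notin\mathsf S$,

$$b^2\le f(x^i,x^j\mid x^{\mathsf S})\le b^{-2}.\tag{8}$$

We also note that $\hat T$ is the maximum of the averages of $w(X_t)\{Y_t^j-h(X_t^{\mathsf S})\}$, $n<t\le2n$, over the functions

$$w(x)=u(x^{\mathsf S})\sum_a\eta_a\phi_a(x^i),\qquad u\in\mathcal U,\quad\eta\in\{-1,1\}^k.\tag{9}$$

There are at most $(d+1)2^k$ such functions. Each is bounded by one and vanishes when $x^i\in C$. The same representation holds for $T$.

**Proof of Proposition 2:** The residual $g-\Pi g$ is a function of $X^{<j}$ and is orthogonal to additive functions of $X^{\mathsf S}$. By the Markov property,

$$c(g,g')=E_f\{v(X^{\mathsf S})\rho(X^{\mathsf S})\},\qquad v=E_f(g-\Pi g\mid X^{\mathsf S}).$$

Both $v$ and the law of $X^{\mathsf S}$ are determined by $f_{<j}$, which is independent of $\rho$. The conditional expectation of $c(g,g')^2$ is thus the quadratic form of the kernel $E\{\rho(x)\rho(x')\}$ at $v$. It is at most $\lambda E_fv^2\le\lambda\,\mathrm{var}_f\,g(X^i)$. □

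**Proof of Proposition 4:** If $i<j$ are nonadjacent, $(i,j,\mathrm{pa}(j))$ passes. If they are adjacent, all their triples are active. So the skeleton is correct.

Consider a path $i-c-j$ with $i<j$ nonadjacent. If it is a v-structure, every triple for this pair with $c\in\mathsf S$ is active, and the v-structure is declared. Otherwise $c\in\mathrm{pa}(j)$, since $j\to c$ would force $c\to i$ and hence $j<i$. The passing triple $(i,j,\mathrm{pa}(j))$ then prevents the declaration. □

**Proof of Lemma 5:** Choose a node $v$, a coefficient vector $\theta$ and a function $u\in\mathcal U$ from any applicable row of the table.

| Case | $v$ | $\theta$ | $u$ |
|---|---|---|---|
| $i\to j$ | $j$ | $\alpha^{ij}$ | $1$ |
| $j\to i$ | $i$ | $\beta^{ji}$ | $1$ |
| $i\to c\leftarrow j$, $c\in\mathsf S$ | $c$ | $\gamma^{ijc}$ | $\chi(x^c)$ |

Let $\mathcal F$ be generated by $f_1^0,\dots,f_p^0$ and all coefficient vectors other than $\theta$. In each case $u^2=1$ and

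$$f_v=\tilde f_v+\sum_a\theta_a\phi_a(x^i)\psi(x^j)u(x^{\mathsf S}),\tag{10}$$

where $\tilde f_v$ and all $f_l$, $l\ne v$, are $\mathcal F$-measurable.

*Independence of the predictor.* Let $\mathcal D$ be generated by $(R_t,R_tX_t)_{t\le n}$. Given $\mathcal F$ and $\theta$, the law of this record is determined by the restriction of $f$ to $\{x^i\in C\}$. Every $\phi_a$ vanishes on $C$, so by (10) this restriction is $\mathcal F$-measurable. Hence $\theta$ and $\mathcal D$ are conditionally independent given $\mathcal F$. The conditional density of $\theta$ given $(\mathcal F,\mathcal D)$ is therefore at most $\sigma^{-k}$, while $h$ is $\mathcal D$-measurable.

*Linearity of the residuals.* The $\phi_a$ have disjoint supports. By (1) and (10),

$$E_f\big[\phi_a(X^i)u(X^{\mathsf S})\{Y^j-h(X^{\mathsf S})\}\big]=c_a+\kappa_a\theta_a,$$

where $c_a$ and $\kappa_a$ are $(\mathcal F,\mathcal D)$-measurable and

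$$\kappa_a=\int\phi_a(x^i)^2\,\psi(x^j)\{1_D(x^j)-h(x^{\mathsf S})\}\prod_{l\ne v}f_l\,dx=E_f\Big[\frac{\phi_a(X^i)^2\,\psi(X^j)\{Y^j-h(X^{\mathsf S})\}}{f_v}\Big].$$

*Lower bound on the slopes.* We have $\int\phi_a^2=1/(2k)$, $\int\psi=0$, $\psi1_D=1_D$ and $\int|\psi|=2q$. If $0\le h\le1$, then $\psi(1_D-h)\ge0$ pointwise, and its integral over $x^j$ is $q$. Using $1/f_v\ge b$ and (8) gives $\kappa_a\ge b^3q/(2k)$.

If instead $E_fh^2\le b^{12}/16$, then $E_f|h|\le b^6/4$. Bounding the two terms separately gives

$$\kappa_a\ge\frac{b^3q}{2k}-\frac{2q}{2kb^3}E_f|h|\ge\frac{b^3q}{4k}.$$

So, up to a null set, $H$ is contained in the $(\mathcal F,\mathcal D)$-measurable event $\{\min_a\kappa_a\ge b^3q/(4k)\}$.

*Volume bound.* On that event, the set of $\theta$ with $\sum_a|c_a+\kappa_a\theta_a|\le2\tau$ has volume

$$\frac{(4\tau)^k}{k!\prod_a\kappa_a}\le\Big(\frac{16e\tau}{qb^3}\Big)^k,$$

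because $k!\ge(k/e)^k$. Multiply by $\sigma^{-k}$ and use $16e<44$. □

**Proof of Lemma 6:** Fix $j$ and put $\mathsf S=\mathrm{pa}(j)$. Let $N_j$ be the event that some Markov triple $(i,j,\mathsf S)$ does not pass. It depends only on $(X_t^{<j},Y_t^j)_{t\le2n}$.

*A reference law.* Under $Q$, let $f_{<j}$ and $(X_t^{<j})_{t\le2n}$ have their true joint law. Draw $\mu\sim\pi_{j,\mathsf S}$ independently of them, and then draw the $Y_t^j$ independently from $\mathrm{Bernoulli}\{\mu(X_t^{\mathsf S})\}$. For a Markov triple, (7) concerns only $f_{<j}$, so it still holds under $Q$.

Fix such a triple and a function $w$ from (9). Define

$$L(g)=E_f\{w(X)g(X^{\mathsf S})\},\qquad\omega(x)=\frac{E_f\{w(X)\mid X^{\mathsf S}=x\}}{P_f(X^i\in C\mid X^{\mathsf S}=x)}.\tag{11}$$

Both are determined by $f_{<j}$. By (7), $|\omega|\le1/b$, and by construction

$$L(g)=E_f\{1_C(X^i)\,\omega(X^{\mathsf S})\,g(X^{\mathsf S})\}.\tag{12}$$

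Put $\tilde L=n^{-1}\sum_{t\le n}R_t\omega(X_t^{\mathsf S})Y_t^j$ and $U=\tilde L-L(\mu)$. Given $(f_{<j},\mu)$, the variable $\tilde L$ is an average of independent terms in $[-1/b,1/b]$ with mean $L(\mu)$. Hoeffding's lemma gives

$$E_Qe^{sU}\le\exp\{s^2/(2nb^2)\},\qquad s\in\mathbb R.$$

Let $\mathcal G$ be generated by $f_{<j}$ and $(R_t,R_tX_t^{\mathsf S},R_tY_t^j)_{t\le n}$. Under $Q$, the conditional law of $\mu$ given $\mathcal G$ is the posterior that defines $h$, since $\mu$ is independent of $f_{<j}$ and of the design. Hence $E_Q\{L(\mu)\mid\mathcal G\}=L(h)$. As $\tilde L$ is $\mathcal G$-measurable,

$$L(\mu)-L(h)=E_Q(U\mid\mathcal G)-U.$$

The Cauchy–Schwarz and Jensen inequalities now give

$$E_Qe^{s\{L(\mu)-L(h)\}}\le\exp\{2s^2/(nb^2)\}.$$

Let $Z$ be the average of $w(X_t)\{Y_t^j-h(X_t^{\mathsf S})\}$ over $n<t\le2n$. Given $\mathcal G$ and $\mu$, its terms are independent, lie in $[-1,1]$, and have mean $L(\mu)-L(h)$. Therefore $E_Qe^{sZ}\le\exp\{5s^2/(2nb^2)\}$, and $Q(Z>\tau)\le\exp(-nb^2\tau^2/10)=e^{-2z}$. A union bound over $i$ and $w$ gives

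$$Q(N_j)\le p(d+1)2^ke^{-2z}.$$

*Change of measure.* Let $P'$ be the law of $(f_{<j},f_j)$ and $(X_t^{<j},Y_t^j)_{t\le2n}$ when $f_j$ is drawn from its true marginal law independently of $f_{<j}$. Conditioning on the design and applying Assumption 3 gives $P'(N_j)\le e^\ell Q(N_j)$.

The divergence of the true law of these variables from $P'$ is $I_j$, because the sampling rule given the mechanisms is the same. The variational inequality for relative entropy, applied to $z1_{N_j}$, yields

$$zP(N_j)\le I_j+\log\{1+e^zP'(N_j)\}\le I_j+p(d+1)2^ke^{\ell-z}.$$

Sum over $j$, and use $z\ge1$ and $p^2(d+1)\le M$. □

**Proof of Theorem 7:** By (4) and Lemma 6, all Markov triples pass except with probability $\delta/3+\delta/6$. The posterior mean lies in $[0,1]$. By Lemma 5 and (3), all active triples therefore have $T>2\tau$ except with probability $\delta/3$.

Condition on the mechanisms and the first $n$ observations. For a triple with $T>2\tau$, choose $w$ in (9) attaining $T$. Hoeffding's inequality for this $w$ shows that the triple passes with probability at most $e^{-n\tau^2/2}\le\delta/(6M)$. The total failure probability is at most $\delta$, and Proposition 4 applies.

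For the last assertion, the stated choice of $k$ gives $\{\delta/(3M)\}^{1/k}\ge1/e$. Substitute (3) into (4). □

**Proof of Theorem 8:** Put $\delta'=\delta/(9M)$. Then $e^{-\Lambda}\le\delta'$, and (5) implies $nq\ge n\tau^2\ge30\Lambda$. For a given triple, write $K=K_{j,\mathsf S}$ and $K_t=K(X_t^{\mathsf S},\cdot)$.

*Size of the predictor.* We use Lemma 3.6 of Rudi, Canas, and Rosasco (2013). Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moment operators of $n>3$ independent copies of a vector in the unit ball of a separable Hilbert space. If $9n^{-1}\log(n/\delta')\le s\le\|\Sigma\|$, then $\Sigma+s\preceq2(\hat\Sigma+s)$ with probability at least $1-\delta'$. For $s>\|\Sigma\|$ the inequality is automatic.

Apply this to the vectors $R_tK_t$ with $s=\Lambda/n$. With probability at least $1-\delta'$,

$$E_f\{1_C(X^i)h(X^{\mathsf S})^2\}\le\frac2n\Big\{\sum_{t\le n}R_th(X_t^{\mathsf S})^2+\Lambda\|h\|^2\Big\}.$$

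By the normal equations, the expression in braces equals $\sum_{t\le n}R_tY_t^jh(X_t^{\mathsf S})$. By the Cauchy–Schwarz inequality it is then at most $\sum_{t\le n}R_tY_t^j$. In particular,

$$\sup|h|\le\|h\|\le(n/\Lambda)^{1/2}.$$

Since $P_f(Y^j=1)\le q/b$, the Chernoff bound gives $\sum_{t\le n}Y_t^j\le2nq/b$ except with probability $e^{-nq/3}\le\delta'$. Together with (7), these bounds give

$$E_fh^2\le8q/b^2\le b^{12}/16.\tag{13}$$

Thus (13) holds for all triples except with probability $2\delta/9$. When it holds, $E_f(Y^j-h)^2\le3$.

*Active triples.* By Lemma 5, the probability that some active triple satisfies (13) and has $T\le2\tau$ is at most $\delta/3$.

Condition on the mechanisms and the first $n$ observations, and suppose that (13) holds and $T>2\tau$. For $w$ attaining $T$, the variable $w(Y^j-h)$ has variance at most $3$ and differs from its mean by at most $4(n/\Lambda)^{1/2}$. Put $y=\tau(n/\Lambda)^{1/2}\ge\sqrt{30}$. Bernstein's inequality bounds the probability of passing by

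$$\exp\Big(-\frac{\Lambda y^2}{6+8y/3}\Big)\le e^{-\Lambda}.$$

These events contribute at most $\delta/9$ in total.

*Markov triples.* Fix a Markov triple, $u\in\mathcal U$ and $a\le k$. Define $L$ and $\omega$ by (11) with $w=\phi_au$. Now (7) gives $|\omega|\le1/(kb)$. Let $\xi$ be the representer of $L$ in the Hilbert space. For weights $\nu$ supported on the retained observations, put

$$\Psi(\nu)=\Big\|\xi-\sum_t\nu_tK_t\Big\|^2+\Lambda\sum_t\nu_t^2.$$

Let $\mathbf K$ be the Gram matrix of the retained observations. The minimizer of $\Psi$ is $\hat\nu=(\mathbf K+\Lambda)^{-1}(L(K_t))_t$, and the ridge formula gives $L(h)=\sum_t\hat\nu_tY_t^j$.

The weights $\hat\nu$ are determined by $\mathcal E=(f_{<j},(X_t^{<j})_{t\le n})$, which is independent of $\mu_j$. Given $\mathcal E$ and $f_j$, the errors $Y_t^j-\mu_j(X_t^{\mathsf S})$ are independent, centered, and have variance at most $1/4$. A bounded measurable positive semidefinite kernel has a nonnegative double integral against every finite signed measure. Assumption 4 therefore gives

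$$E\big[\{L(\mu_j)-L(h)\}^2\mid\mathcal E\big]\le A\Big\|\xi-\sum_t\hat\nu_tK_t\Big\|^2+\frac14\sum_t\hat\nu_t^2\le A\Psi(\hat\nu).$$

Compare $\hat\nu$ with $\nu_t^*=R_t\omega(X_t^{\mathsf S})/n$. By (12), given $f_{<j}$ the vectors $n\nu_t^*K_t$ are independent, with mean $\xi$ and norm at most $1/(kb)$. Hence $E\Psi(\nu^*)\le(1+\Lambda)/(nk^2b^2)$, and

$$E\{L(\mu_j)-L(h)\}^2\le\frac{2A\Lambda}{nk^2b^2}.$$

Write $T_a=L(\mu_j)-L(h)=E_f\{\phi_au(Y^j-h)\}$, and let $\hat T_a$ be the corresponding average over $n<t\le2n$. Then $E(\sum_a|T_a|)^2\le2A\Lambda/(nb^2)$. On (13), the conditional second moment of $\sum_a|\hat T_a-T_a|$ is at most

$$\frac kn\sum_aE_f\{\phi_a^2(Y^j-h)^2\}\le\frac{3k}n.$$

By Markov's inequality, the probability that (13) holds and $\sum_a|\hat T_a|>\tau$ is at most $6(A\Lambda+k)/(nb^2\tau^2)$. There are at most $p^2d$ choices of a Markov triple and $u$, so by (5) these events contribute at most $\delta/5$.

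The total is $2\delta/9+\delta/3+\delta/9+\delta/5<\delta$. Proposition 4 completes the proof. □

**Proof of Corollary 9:** The case of a node without parents is immediate. Otherwise let $m=|\mathrm{pa}(j)|\le d$ and $G_s(x,x')=e^{-s\|x-x'\|^2}$.

The spectral density of $G_s$ on $\mathbb R^m$ is $(4\pi s)^{-m/2}e^{-\|\zeta\|^2/(4s)}$. So $G_s\preceq\sqrt e\,G_{s'}$ whenever $s\le s'\le e^{1/d}s$. Averaging over $\log s'$ in this range gives

$$G_s\preceq\sqrt e\,\pi d\,\{1+(|\log s|+1)^2\}K_*\preceq16d(1+\log^2s)K_*.$$

The second moment kernel of $\mu_j^0$ is thus dominated by $1+16dBK_*$.

Next, $\mu_j-\mu_j^0=\sum_{l\le J}\theta_le_l$, with $|\theta_l|\le1$, $|e_l|\le1$ and $J\le2kd^2$. By the Cauchy–Schwarz inequality its second moment kernel is dominated by $J\sum_le_l\otimes e_l$. Consequently

$$E(\mu_j\otimes\mu_j)\preceq2+32dBK_*+2J\sum_le_l\otimes e_l\preceq(96dB+24k^2d^4)K_{j,\mathrm{pa}(j)}.$$

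This is Assumption 4. □

**Proof of Theorem 10:** Here $\psi=\chi$. Partition $[0,1]$ into $C$ and the $2k$ half-intervals used to define the $\phi_a$. The step functions on this partition with integral zero form a space of dimension $m=2k$. Choose a basis $g_1,\dots,g_m$ bounded by one that includes $\phi_1,\dots,\phi_k$ and $\chi$. Put $g_0=1$.

Let $a_1,a_2,a_{31},\dots,a_{3m}$ be independent copies of the random function

$$a(x,x')=\sum_{l=1}^m\sum_{l'=0}^mU_{ll'}\,g_l(x)g_{l'}(x'),$$

where the $U_{ll'}$ are independent and uniform on $[-\sigma/2,\sigma/2]$. Evaluate $a_1$ at $(x^1,x^3)$ and the others at $(x^2,x^3)$. Put $a_3=\sum_lg_l(x^1)a_{3l}$.

*The two networks.* The first has edges $3\to1$, $3\to2$ and $1\to2$, and mechanisms

$$f_3=1,\qquad f_1=1+a_1,\qquad f_2=1+a_2+a_3.$$

For the second, let $v(x^3)\in\mathbb F_2^r$ list the first $r$ binary digits of the relative position of $x^3$ within its cell. Draw independent uniform keys $\xi_1,\dots,\xi_m\in\mathbb F_2^r$, and put $\zeta_l(x^3)=(-1)^{\langle\xi_l,v(x^3)\rangle}$. The network has edges $3\to1$ and $3\to2$, and mechanisms

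$$f_3=1,\qquad f_1=1+a_1+\frac1{4m}\sum_l\zeta_l(x^3)g_l(x^1),\qquad f_2=1+a_2+4m\sum_l\zeta_l(x^3)a_{3l}.$$

*The assumptions.* For $\sigma$ small in terms of $k$, all mechanisms lie in $[1/2,3/2]$, so Assumption 1 holds with $b=1/9$. Every product required in (2) is a distinct basis element with its own independent uniform coefficient. Placing the remaining terms in $f_j^0$ gives Assumption 2.

The first network has $I=0$. In the second, $f_1$ and $f_2$ are independent given the keys, so $I\le mr\log2$. For each $(j,\mathsf S)$ occurring in either graph, take as working prior the equal mixture of the one or two laws of $\mu_j$ that occur. Assumption 3 then holds with $\ell=\log2$.

*Comparison of the samples.* Consider $N\le r-3$ observations from the second network. The vectors $v(X_t^3)$ are independent, uniform, and independent of the keys. They are linearly independent except with probability $2^{N-r}\le1/8$. Given linearly independent vectors, all the signs $\zeta_l(X_t^3)$ are independent and uniform.

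Average over these signs. The law of the sample is within $1/8$ in total variation of the law obtained by drawing $a_1,a_2,a_3$ and then sampling independently from $1+\Phi_0$, where

$$\Phi_0=a_1+a_2+a_3+a_1a_2.$$

The first network has density $1+\Phi_1$, where $\Phi_1=\Phi_0+a_1a_3$.

Let $\mathcal W$ be the space of step functions of $(x^1,x^2,x^3)$ whose integral over $(x^1,x^2)$ vanishes for every $x^3$. The sum $a_1+a_2+a_3$ determines its three terms and is uniform on a cube of side $\sigma$ in the product basis of $\mathcal W$. As functions of this sum, $\Phi_0$ and $\Phi_1$ are polynomial maps of $\mathcal W$ into itself. Both fix the origin and have the identity as derivative there.

As $\sigma\to0$, the rescaled maps $\sigma^{-1}\Phi_0(\sigma\,\cdot)$ and $\sigma^{-1}\Phi_1(\sigma\,\cdot)$ tend to the identity in $C^1$ on bounded sets. By the change of variables formula, both images of the uniform law on the unit cube tend to that law in total variation. So there is $\sigma_0$, depending only on $k$, below which the laws of $\Phi_0$ and $\Phi_1$ are within $1/8$.

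The two sample laws are then within $1/4$. The two error probabilities of any estimator sum to at least $3/4$, which proves (a).

For (b), replace the second network by the $2^{mr}$ networks obtained by fixing the keys, and keep the working priors. Each has $I=0$ and satisfies Assumption 3 with $\ell=(mr+1)\log2$. The average of their error probabilities is the error probability under the second network. □

**Proof of Proposition 11:** Write $\chi_i=\chi(x^i)$. The first network is $1\leftarrow3\to2$, with the nonrandom density

$$f(x)=(1+\chi_1\chi_3/4)(1+\chi_2\chi_3/4).$$

Let $v_1,\dots,v_{r+1}$ be the first binary digits of $2x^3$ modulo one. For $\xi$ uniform on $\mathbb F_2^r$, put $\zeta(x^3)=(-1)^{v_{r+1}+\sum_{l\le r}\xi_lv_l}$. This function integrates to zero on each half of $[0,1]$. The second network is the complete DAG with order $1,2,3$ and density

$$f(x)+\zeta(x^3)(\chi_1+\chi_2)/4.$$

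Its $(X^1,X^2)$ margin is $1+\chi_1\chi_2/16$. Only $f_3$ is random, so the mechanisms are independent. Both joint densities lie in $[1/16,33/16]$, and all mechanisms lie in $[1/17,33/15]$. This gives Assumption 1.

In both networks the covariance of $\chi_1$ and $\chi_2$ is $1/16$, and that of either with $\chi_3$ is $1/4$. The expected conditional covariance of $\chi_1$ and $\chi_3$ given $X^2$ is $15/64$, as is that of $\chi_2$ and $\chi_3$ given $X^1$. In the second network,

$$E_f\,\mathrm{cov}_f(\chi_1,\chi_2\mid X^3)=\frac1{16}-E_f\Big(\frac{\chi_3+\zeta}4\Big)^2=-\frac1{16}.$$

This covers every d-connected triple.

Finally, $X^3$ is uniform in both networks. Among at most $r-3$ observations, the vectors $(v_1,\dots,v_r)$ are linearly independent except with probability $1/8$. Given such vectors, the signs $\zeta(X_t^3)$ are independent and uniform, and averaging over them gives the conditional law of the first network. The sample laws are thus within $1/8$ in total variation. □
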